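\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\title{Complete monotonicity of fluid queue busy periods via reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable on-off fluid queue with exponential silence periods, in which each input rate is at least the output rate. Palmowski showed that if the activity densities of all sources are completely monotone, then so are the busy period densities. We give a short direct proof: a busy period is distributed as the time needed to empty a reversible stack of jobs. No approximation, iteration or complex analysis is involved.
\end{abstract}

\section{Introduction}

A fluid queue describes a buffer which is filled continuously at a random rate and drained at a fixed one. Its busy period is usually known only through an implicit equation for a Laplace transform, from which the shape of the distribution is hard to read.

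We work with the {\it on-off} model. An infinite buffer with output rate $1$ is fed by $N$ independent sources, each alternating between independent periods of silence and activity. The silence periods of source $i$ are exponential with parameter $\lambda_i$. Its activity periods have density $a_i$ and finite mean $\bar a_i$, and during them it sends fluid at rate $r_i\geq1$. Throughout, the queue is stable:
\[
\rho=\sum_{i=1}^N \frac{r_i\lambda_i\bar a_i}{1+\lambda_i\bar a_i}<1 .
\]
Identical sources with exponential activity periods give the Anick-Mitra-Sondhi model \cite{AMS}.

A function $f:(0,\infty)\to\mathbb R$ is {\it completely monotone} if $(-1)^nf^{(n)}\geq0$ for all $n\geq0$. By Bernstein's theorems \cite[Ch.~IV]{Widder}, this holds if and only if $f$ is the Laplace transform of a positive measure on $[0,\infty)$, and also if and only if
\begin{equation}\label{diff}
\sum_{k=0}^n(-1)^k\binom nk f(t+kh)\geq0\qquad\text{for all } n\geq0 \text{ and } t,h>0 .
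\end{equation}
In particular, the completely monotone probability densities are the mixtures of exponential densities.

Our aim is a simpler proof of the main theorem of Palmowski \cite[Thm.~1]{Pal}: when all the $a_i$ are completely monotone, so are the densities of the busy periods. (The other result of \cite{Pal}, on first passage times in a different model, is not considered here.) The proof in \cite{Pal} follows Keilson \cite{Keilson78}. It first shows that a certain composition of Laplace transforms preserves complete monotonicity of densities, by approximating with finite mixtures, locating the poles of a rational function and checking the signs of the residues. It then iterates this composition and passes to the limit. The composition step could instead be quoted from the theory of complete Bernstein functions \cite[Chs.~6 and 7]{SSV}, where it rests on the Nevanlinna-Pick representation, and the iteration would still remain.

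We need neither the composition step nor the iteration. We read the equation for the busy period as the first-step equation of a stack of exponential jobs. A stack moves on a tree and is therefore reversible. The density of its emptying time is a mixture of multiples of return probabilities, and return probabilities of reversible processes are completely monotone.

The ingredients are classical. The last fact goes back to Kendall \cite{Kendall}, and Keilson \cite{Keilson79} uses reversibility to treat passage times between neighbouring states of birth-death processes; see \cite{AW} for the $M/M/1$ busy period. For reversibility on trees we refer to \cite{Keilson79,Kelly}, and for stacks as states of preemptive last-come-first-served queues to \cite{HeAlfa,Kelly}. A related result for spectrally one-sided L\'evy processes is \cite[Prop.~1]{BKKK}. What we add is the observation that the on-off queue, with arbitrary mixtures of exponentials as activity laws, reduces to such a stack. As in \cite{Pal}, the starting point is the equation of Boxma and Dumas \cite{BD}, which holds for general activity distributions.

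\section{Main results}

\subsection{Busy period}

The busy period $P_i$ begins when source $i$ becomes active while the buffer is empty and the other sources are silent. It ends when the buffer is next empty with all sources silent. Let $\pi_i(\theta)=\mathbb Ee^{-\theta P_i}$ and let $\alpha_i$ be the Laplace transform of $a_i$. Put
\[
c_{jk}=\lambda_k\quad(k\neq j),\qquad c_{jj}=\lambda_j(1-1/r_j).
\]
These numbers are nonnegative because $r_j\geq 1$. Boxma and Dumas \cite{BD} proved that, for each $\theta>0$, the vector $(\pi_1(\theta),\ldots,\pi_N(\theta))$ is the unique solution in $[0,1]^N$ of\footnote{Uniqueness is elementary. For two solutions put $d_j=|z_j-z_j'|$ and $D=\sum_j\lambda_jd_j$. Since $|\alpha_j'|\leq\bar a_j$, we have $d_j\leq\bar a_j(r_jD-\lambda_jd_j)$. Solving for $d_j$ and summing gives $D\leq\rho D$, so $D=0$.}
\begin{equation}\label{BDeq}
z_j=\alpha_j\Big[r_j\Big(\theta+\sum_{k=1}^Nc_{jk}(1-z_k)\Big)\Big],\qquad j=1,\ldots,N.
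\end{equation}

\begin{Theorem}\label{main}
If $a_1,\ldots,a_N$ are completely monotone, then every $P_i$ has a completely monotone density $b_i$.
\end{Theorem}

The tail of a mixture of exponential distributions is log-convex by H\"older's inequality, which gives the following consequence.

\begin{Corollary}
Under the same assumption, and in particular in the Anick-Mitra-Sondhi model, every $P_i$ has a decreasing failure rate.
\end{Corollary}

We first record the standard property of reversible processes mentioned in the introduction. Since our state space may be uncountable, we include its proof.

\begin{Lemma}\label{rev}
Let $X$ be a non-explosive, possibly killed, Markov jump process on a Borel space, with jump rates $q(w,dw')$. Suppose that a $\sigma$-finite measure $m$ satisfies the detailed balance condition
\begin{equation}\label{balance}
m(dw)\,q(w,dw')=m(dw')\,q(w',dw),
\end{equation}
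and that $m(\{o\})=1$ for a state $o$. Then $p(t)=\mathbb P_o(X_t=o)$ satisfies \eqref{diff}.
\end{Lemma}

\begin{proof}
Write $\langle f,g\rangle=\int fg\,dm$ and $T_tf(w)=\mathbb E_wf(X_t)$, where $f(X_t)=0$ after killing. Let $e_w(t)$ be the probability that the holding time at $w$ exceeds $t$. Splitting according to the number of jumps, we have for $f,g\geq0$
\[
\langle f,T_tg\rangle=\sum_{n\geq0}\int f(w_0)g(w_n)\,(e_{w_0}*\cdots*e_{w_n})(t)\;m(dw_0)\prod_{l=1}^nq(w_{l-1},dw_l).
\]
Reversing the order of $w_0,\ldots,w_n$ changes neither the convolution nor, by \eqref{balance}, the measure. Hence $\langle f,T_tg\rangle=\langle T_tf,g\rangle$. Together with Jensen's inequality, this gives
\[
\|T_tf\|^2\leq\langle 1,T_t(f^2)\rangle=\langle T_t1,f^2\rangle\leq\|f\|^2 .
\]
So the $T_t$ form a semigroup of self-adjoint contractions of $L^2(m)$. Therefore $I-T_h$ is a nonnegative operator, and so are its powers. Since $p(t)=\langle\mathbf 1_o,T_t\mathbf 1_o\rangle$, with $v=T_{t/2}\mathbf 1_o$ we obtain
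\[
\sum_{k=0}^n(-1)^k\binom nk p(t+kh)=\langle v,(I-T_h)^nv\rangle\geq0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
An activity period of source $j$, multiplied by $r_j$, is a mixture of exponentials. That is, for a probability measure $\mu_j$ on $(0,\infty)$,
\[
\alpha_j(r_js)=\int\frac{x}{x+s}\,\mu_j(dx),\qquad s\geq0 .
\]
Consider a stack of jobs, each labelled by a pair $(j,x)\in\{1,\ldots,N\}\times(0,\infty)$. While the top job is $(j,x)$,
\begin{itemize}
\item it is removed at rate $x$;
\item a new job $(k,y)$ is placed on it at rate $c_{jk}\,\mu_k(dy)$.
\end{itemize}
The process is killed at the time $\tau$ when the stack becomes empty. It does not explode, since jobs are added at rate at most $\sum_k\lambda_k$.

\medskip
{\it The emptying time is distributed as the busy period.} Fix $\theta>0$. Let $\varphi_j(x)=\mathbb Ee^{-\theta\tau}$ for the stack started from the single job $(j,x)$, with $e^{-\infty}=0$, and let $z_j=\int\varphi_j\,d\mu_j\in[0,1]$. The time a job spends on the stack does not depend on what lies below it, and its removal restores the previous state. Conditioning on the first jump therefore gives
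\[
\varphi_j(x)=\frac{x+\sum_kc_{jk}z_k\,\varphi_j(x)}{\theta+x+\sum_kc_{jk}},
\qquad\text{that is,}\qquad
\varphi_j(x)=\frac{x}{x+\theta+\sum_kc_{jk}(1-z_k)} .
\]
Integrating with respect to $\mu_j$ shows that $(z_j)$ solves \eqref{BDeq}, so $z_j=\pi_j(\theta)$. Hence $P_i$ has the law of $\tau$ for the stack started from one job $(i,x)$, with $x$ drawn from $\mu_i$.

\medskip
{\it The stack is reversible.} Fix the initial one-job stack $o=(i,x)$. We define a measure $m$ on the stacks with this bottom job by induction on their height. Put $m(\{o\})=1$. If $w'$ is obtained by placing $(k,y)$ on a stack $w$ whose top job is of the form $(j,\cdot)$, put
\[
m(dw')=m(dw)\,\frac{c_{jk}\,\mu_k(dy)}{y}.
\]
Each height has finite mass, because $\int y^{-1}\mu_k(dy)=r_k\bar a_k$. The flow from $w$ to $w'$ is $m(dw)\,c_{jk}\,\mu_k(dy)$, and the flow back is $m(dw')\,y$. These are equal and there are no other jumps, so \eqref{balance} holds. By Lemma \ref{rev}, the probability $p_x(t)$ that the stack is in its initial state $o$ at time $t$ satisfies \eqref{diff}.

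\medskip
{\it Conclusion.} The stack can become empty only from $o$, and it does so at rate $x$. Thus $\mathbb P_o(\tau\in dt)=x\,p_x(t)\,dt$, and $P_i$ has the density
\[
b_i(t)=\int x\,p_x(t)\,\mu_i(dx).
\]
This function is nonincreasing and integrable, hence finite for $t>0$. It satisfies the linear inequalities \eqref{diff} because every $p_x$ does, and so it is completely monotone.
\end{proof}

\subsection{The assumption on the other sources}

Complete monotonicity of all activity densities is the standing assumption at the start of \cite[Sec.~2.1]{Pal}, and the proof there uses it. The statement of \cite[Thm.~1]{Pal} repeats it only for the source that opens the busy period. The following example shows that it cannot be dropped for the other sources.

Take $N=2$, $r_1=r_2=2$, $\lambda_1=\lambda_2=1$, $a_1(t)=2e^{-2t}$ and $a_2(t)=144\,te^{-12t}$. Then $a_1$ is completely monotone and $\rho=20/21$. With $s=\theta+5/2$, the system \eqref{BDeq} gives
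\[
\pi_1=\frac1{s-\pi_1/2-\pi_2},\qquad \pi_2=\frac{36}{s^2}+O(s^{-3})\quad\text{as }\theta\to\infty .
\]
Hence $\pi_1=s^{-1}+O(s^{-3})$, and substituting this back yields
\[
\pi_1(\theta)=\frac1s+\frac1{2s^3}+\frac{36}{s^4}+O(s^{-5})
=\frac1\theta-\frac5{2\theta^2}+\frac{27}{4\theta^3}+\frac{133}{8\theta^4}+O(\theta^{-5}).
\]
If $P_1$ had a density $\int e^{-ut}\nu(du)$ with $\nu$ a positive measure on $[0,\infty)$, then $\pi_1(\theta)=\int(\theta+u)^{-1}\nu(du)$. Monotone convergence, applied for $n=0,1,2,3$ in turn, would identify the coefficient of $\theta^{-n-1}$ as $(-1)^n\int u^n\,\nu(du)$. This would give $\int u^3\,\nu(du)=-133/8$, which is impossible.

\end{document}
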